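# On the Universality of Decision Processes with Independent Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study decision-making when the rewards depend on a hidden Markov chain that evolves independently of the observable state and of the actions. Temporal Difference (TD) learning on the observable state converges in this model, which suggests that it is much simpler than a Partially Observable Markov Decision Process (POMDP). We prove that, for control, it is not. Every discounted POMDP can be converted into such a process with one observable state, any fixed number $K\ge2$ of actions, binary rewards, and a hidden chain with polylogarithmic mixing time. The conversion takes time polynomial in the size and effective horizon of the POMDP, and the optimal average reward is an exact affine function of the value of the POMDP. We deduce that TD learning, which secures a fraction $1/K$ of the optimum, has the best possible worst-case guarantee. Improving this fraction by any constant is PSPACE-hard when the model is known. When the model is unknown, it requires a number of samples exponential in a power of the number of hidden states. Moreover, comparing the optimum with a given threshold is undecidable.

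## I. Introduction

Reinforcement learning is often applied to systems whose performance depends on conditions that the agent can neither measure nor change, such as channel noise or customer demand. Amiri and Magnússon [1] model these conditions by a hidden Markov chain that is independent of the observable state and enters only through the rewards. They prove that TD learning on the observable state converges to the value function of the averaged rewards, and they propose decision-making as the next problem. Their later work [2] studies policies that depend only on the current observable state.

Although the observable states say nothing about the hidden chain, the rewards do, and a policy with memory can use them. The basic question is whether independence makes this information easy to use, or whether one must settle for averaging it away.

Several works give positive answers under additional assumptions. The study of regime switching bandits in [3] obtains sublinear regret against the best history-dependent policy, using rank and positivity conditions and a planner for the belief process. The work in [4] treats independent arms whose states are revealed when they are pulled. In [5], the loss of the best fixed arm is bounded through a one-step mixing coefficient. The recent paper [6] shows that finite-memory control is nearly optimal when the noise depends weakly enough on its past.

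On the negative side, POMDPs are PSPACE-hard to solve or approximate [7], [8], and their infinite-horizon threshold problems are undecidable [9]. Restless bandits are also PSPACE-hard [10]. These reductions use actions to steer the state. Hardness is known as well when a hidden parameter stays fixed during an episode, both for planning [11], [12] and for learning [13].

Each of these hard instances relies on an environment that remembers something for a long time. A bandit driven by an independent, rapidly mixing chain appears to remember nothing: it retains no trace of the actions, and it soon forgets its own past. We know of no published result that determines the complexity of planning in this case.

Our main contribution is to show that such bandits can simulate every POMDP. The agent itself carries the state of the POMDP, in encrypted form, and the hidden chain supplies only short-lived keys. The simulation attains the largest possible ratio between the optimal reward and the reward of TD learning. It therefore gives the exact approximation threshold of the model, both computationally and statistically.

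The proof rests on the observation that pulling an arm is an *oblivious transfer*: the agent learns one of several values, and the environment does not learn which. The power of this primitive was established by Kilian [14]. We adapt several known cryptographic devices: passing encrypted state through an untrusted party [15], conditional disclosure of secrets [16], string transfer from bit transfer [17], oblivious evaluation of affine maps [18], and resilient linear maps [19]. Our task is to realize them together in a small, rapidly mixing chain whose messages are also the rewards, and to do so without diluting the gap in value.

Section II collects background, and Section III defines the model. Section IV states the results, which are proved in Sections V and VI. Section VII concludes.

### A. Notation

Sets are calligraphic, and vectors and matrices are bold. We write $\|\cdot\|_{\rm TV}$ for total variation distance and $\mathbb Z_K$ for the integers modulo $K$. Bit vectors are added modulo 2. Constants in $O(\cdot)$ may depend on the fixed parameters $K$ and $\varepsilon$.

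## II. Preliminaries

### A. Markov Chains

An irreducible and aperiodic finite chain $(\mathcal H,p(\cdot))$ has a unique invariant distribution $\boldsymbol\pi$. Its *mixing time* is the least $k$ such that $\|p^k(\cdot|h)-\boldsymbol\pi\|_{\rm TV}\le1/4$ for all $h$. We use Doeblin's coupling bound, see [20].

**Proposition 1:** If $p^k(\cdot|h)\ge\alpha\nu(\cdot)$ for some distribution $\nu$ and all $h$, then $\|p^{ik}(\cdot|h)-\boldsymbol\pi\|_{\rm TV}\le(1-\alpha)^i$ for all $i$ and $h$.

### B. Partially Observable Markov Decision Processes

A discounted POMDP $P$ has finite sets of states $\mathcal S$, controls $\mathcal U$ and outputs $\mathcal Y$. It also has an initial state $s_0$, a kernel $p(s',y|s,u)$, rewards $r(s,u)\in[0,1]$, and a discount factor $\gamma<1$. All numbers are rational. A policy sees the past controls and outputs, and observed rewards can be included in the outputs. The normalized value is

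$$v(P)=\max\ (1-\gamma)\,\mathbf E\Big[\sum_{k\ge0}\gamma^kr(S_k,U_k)\Big]\in[0,1],$$

where the maximum is over policies. The *size* of $P$ is the length of its description plus $1/(1-\gamma)$.

### C. TD Learning with Hidden States

**Proposition 2 ([1, Theorem 1]):** Let $O_k$ and $H_k$ be independent, irreducible and aperiodic finite chains, and let $R_k=\mathbf R(O_k,H_k)$. Run tabular TD learning on $(O_k,R_k)$ with discount $\gamma<1$ and deterministic step-sizes $\alpha_k\ge0$ satisfying $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Then the iterates converge almost surely to $(\mathbf I-\gamma\mathbf P_{\rm O})^{-1}\mathbf R\boldsymbol\pi_{\rm H}$. Here $\mathbf P_{\rm O}$ is the transition matrix of $O_k$, and $\boldsymbol\pi_{\rm H}$ is the invariant distribution of $H_k$.

## III. Decision Process with Hidden States

We add actions to the model of [1] in the most restricted way. At time $k$ the agent sees $O_k\in\mathcal O$, chooses $A_k\in\mathbb Z_K$, and receives and sees the reward

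$$R_k=\mathbf R(O_k,H_k,A_k)\in[0,1].$$

**Assumption 1:** The transition probabilities have the form $p(o',h'|o,h,a)=p_{\rm O}(o'|o)\,p_{\rm H}(h'|h)$.

**Assumption 2:** Both chains are finite, irreducible and aperiodic. They start independently from their invariant distributions $\boldsymbol\pi_{\rm O}$ and $\boldsymbol\pi_{\rm H}$.

A policy $\mu$ may randomize and may use all past observations, actions and rewards. Let $J_T(\mu)=\mathbf E[\sum_{k<T}R_k]$ and $J_T^*=\max_\mu J_T(\mu)$. The state is stationary under every policy, and the agent can always start afresh. Hence $J_T^*$ is superadditive, and the optimal average reward satisfies

$$g^*=\lim_{T\to\infty}J_T^*/T=\sup_T J_T^*/T. \tag{1}$$

We call the process a *binary bandit* if $|\mathcal O|=1$ and all rewards are 0 or 1. Its actions are then called *arms* and its time steps *slots*.

### A. Example: Choosing a Code for a Noisy Channel

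In the communication example of [1], let the transmitter choose one of two codes and receive reward 1 when its packet is delivered. Suppose that exactly one code works at any time, and that the working code changes with a small probability $\eta$ per step. A fixed code earns $1/2$ on average, whereas changing the code after each failure earns $1-\eta$. Memory can thus almost double the reward.

## IV. Algorithm and Main Results

Choose actions uniformly at random, and run TD learning on the pairs $(O_k,A_k)$:

$$\mathbf v(O_k,A_k)\leftarrow\mathbf v(O_k,A_k)+\alpha_k\big(R_k+\gamma\mathbf v(O_{k+1},A_{k+1})-\mathbf v(O_k,A_k)\big). \tag{2}$$

Let $g_{\rm TD}$ be the average reward of a policy that is greedy for the limit of (2).

**Proposition 3:** Under Assumptions 1 and 2, $g_{\rm TD}\le g^*\le K g_{\rm TD}$.

*Proof:* Put $\bar r(o,a)=\sum_h\boldsymbol\pi_{\rm H}(h)\mathbf R(o,h,a)$. The transitions out of $(o,a)$ do not depend on $a$. By Proposition 2, the limit of (2) is therefore $\bar r(o,a)$ plus a function of $o$. Hence $g_{\rm TD}=\sum_o\boldsymbol\pi_{\rm O}(o)\max_a\bar r(o,a)$. Under any policy, $R_k\le\sum_a\mathbf R(O_k,H_k,a)$, and the right side has mean at most $Kg_{\rm TD}$. ■

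Our main theorem shows that the position of $g^*$ in this interval can encode the value of any POMDP. In all three theorems, fix $K\ge2$ and a rational $\varepsilon\in(0,1)$, and put $\Gamma=K^{-12}/3$.

**Theorem 1:** Given a discounted POMDP $P$ of size $m$, one can construct in time $m^{O(1)}$ a $K$-armed binary bandit that satisfies Assumptions 1 and 2 and has the following properties.

a) The hidden chain has $m^{O(1)}$ states and mixing time $O(\log^3|\mathcal H|)$.

b) There are rationals $a_0$ and $a_1>0$, computable from $P$, such that
$$g^*=a_0+a_1v(P).$$

c) We have
$$\Big|\frac{g_{\rm TD}}{\Gamma}-\frac1K\Big|\le\varepsilon,\qquad\Big|\frac{g^*}{\Gamma}-\frac{1+(K-1)v(P)}K\Big|\le\varepsilon.$$

d) One policy $\mu$ satisfies $J_T(\mu)\ge Tg^*-m^{O(1)}$ for all $T$.

*Proof:* See Section V. ■

By (1), part d) and summation by parts, the optimal value of the bandit under any discount $\gamma'$ is within $m^{O(1)}$ of $g^*/(1-\gamma')$. The gap in part c) is therefore also present at polynomial finite or effective horizons.

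**Theorem 2:** The following hold for $K$-armed binary bandits that are given explicitly and have mixing time $O(\log^3|\mathcal H|)$.

a) It is PSPACE-hard to distinguish $g^*\le(1+\varepsilon)g_{\rm TD}$ from $g^*\ge(K-\varepsilon)g_{\rm TD}$.

b) Suppose that a randomized controller, given the model and $T$, runs in time polynomial in their size and in $T$, and always earns at least $(1/K+\varepsilon)J_T^*$ in expectation. Then BPP = PSPACE.

c) It is undecidable whether $g^*$ exceeds a given rational number.

The same threshold holds for learners with unlimited computing power. A learning algorithm for a family of bandits is simply one policy that is used for every member.

**Theorem 3:** For every $j\ge2$ there is a finite family of $K$-armed binary bandits, each with $j^{O(1)}$ hidden states and mixing time $O(\log^3j)$, with the following properties. All members have the same $g_{\rm TD}\ge\Gamma/(2K)$ and satisfy $g^*\ge(K-\varepsilon)g_{\rm TD}$. Yet, for every policy $\mu$ and every $T$, the average of $J_T(\mu)$ over the family is at most

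$$(1+\varepsilon)\,Tg_{\rm TD}+T^22^{-j}.$$

*Proof of Theorems 2 and 3:* See Section VI. ■

Thus algorithm (2), which ignores the hidden chain, has the best worst-case ratio available to any efficient method. The negative results apply to every larger model, including those with controlled or mode-dependent observable transitions [2]. Proposition 3, in contrast, does use that $p_{\rm O}$ is independent of the action.

## V. Proof of Theorem 1

Put $\delta=\varepsilon/4$. In Subsection V-A we replace $P$ by a process in which the agent may also jump to a random state, and we show that jumps do not help. In V-B we realize this process with one query per round to a random affine map that does not depend on past actions. In V-C we answer the query using arms, and in V-D we turn scores into rewards. Subsections V-E and V-F assemble the bandit.

### A. A Process with Jumps

Duplicate controls so that $|\mathcal U|$ is a power of two. Let $L=1/(1-\gamma)$ and $D=\lceil L/\delta\rceil$. Define a *machine* on $\mathcal X=\mathcal S\cup\{\mathtt{win},\mathtt{lose}\}$, with two new outputs $\mathtt{wait}$ and $\mathtt{start}$, as follows.

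- From $s\in\mathcal S$ under control $u$, it makes a step of $P$ with probability $\gamma$. Otherwise it outputs $\mathtt{wait}$ and moves to $\mathtt{win}$ or $\mathtt{lose}$, choosing $\mathtt{win}$ with probability $\delta+(1-\delta)r(s,u)$.
- From $\mathtt{win}$ or $\mathtt{lose}$, it moves to $s_0$ and outputs $\mathtt{start}$ with probability $1/D$. Otherwise it stays and outputs $\mathtt{wait}$.

A cycle from one $\mathtt{start}$ to the next takes $L+D$ steps on average, under any policy. The largest probability of visiting $\mathtt{win}$ in a cycle is $\bar v=\delta+(1-\delta)v(P)$. Set

$$\beta=\frac1{|\mathcal X||\mathcal U|},\qquad B=\frac{L+D}\beta,\qquad\rho=\frac{\bar vD}{L+D}\ge\frac\delta2 .$$

Let $n$ be the least integer, above a constant specified in V-D, for which $N=2^n$ satisfies

$$N\ge|\mathcal Y|+2,\qquad\frac{|\mathcal X|}{N-1}(2B+1)\le\frac\delta2. \tag{3}$$

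Then $n=O(\log m)$. Regard $\mathcal X$ as a subset of the field $\mathbb F$ with $N$ elements, whose elements we call *labels*.

The *jump process* has a hidden label, which is initially uniform. Each round proceeds as follows.

1. The agent chooses a control and whether to *jump*. A jump replaces the label by a uniformly random different label.
2. The agent receives and sees a *score*, which is 1 if the label is $\mathtt{win}$ and 0 otherwise.
3. If the label is in $\mathcal X$, then with probability $\beta$ the machine makes a step and the agent sees its output. In all other cases the label stays and the agent sees a blank.

**Lemma 1:** Over $t$ rounds, every policy has expected score at most $\rho t+3B$. One policy has expected score at least $\rho t-N/\beta-2B$ for all $t$.

*Proof:* Define the *excess* of an interval of rounds as its score minus $\rho$ times its length. Without jumps, the expected time to the next $\mathtt{start}$ is at most $B$ from any label in $\mathcal X$, and exactly $B$ from $s_0$.

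The times of the machine steps in a cycle are independent of the states and controls. So the controls used at those times form a randomized policy for $P$. A cycle without jumps therefore has expected score at most $\bar vD/\beta=\rho B$. Its expected excess is at most zero, with equality under an optimal policy for $P$.

For the upper bound, if the label after $t$ rounds is in $\mathcal X$, extend the run without jumps to the next $\mathtt{start}$. This adds at most $B$ rounds in expectation. Let $Z$ count the jumps, and let $Z_1$ count those that land in $\mathcal X$. Then

$$\mathbf E[Z_1]\le\frac{|\mathcal X|}{N-1}\mathbf E[Z].$$

Cut the run just before each jump and just after each $\mathtt{start}$. There are three kinds of pieces.

- A piece that follows a $\mathtt{start}$ is a cycle, possibly cut short by a jump. Completing it without jumps would add expected excess at least $-B$. Its expected excess is thus at most $B$ times the probability that it is cut short. Only a jump can bring a label into $\mathcal X$, so at most $Z_1+1$ pieces are cut short.
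- Any other piece whose label is in $\mathcal X$ has expected excess at most $B$. There are at most $Z_1+1$ such pieces.
- A piece whose label is outside $\mathcal X$ has nonpositive excess. The $Z-Z_1$ such pieces that begin with a jump have excess at most $-\rho$.

By (3), the total expected excess is at most

$$2B\,\mathbf E[Z_1+1]-\rho\,\mathbf E[Z-Z_1]\le2B.$$

The expected score is therefore at most $2B+\rho(t+B)$.

For the lower bound, jump in every round until an output appears. This takes at most $N/\beta$ rounds on average. Never jump again, wait for $\mathtt{start}$, and follow an optimal policy for $P$ in each cycle. Every cycle that begins before round $t$ has conditional expected excess zero. These cycles cover at least $t-N/\beta-B$ rounds on average, and their expected score after round $t$ is at most $B$. ■

### B. Encrypting the State

Let $\mathbb G$ be the field with $N^2$ elements. Identify it additively with $\mathbb F\times\mathbb F=\{0,1\}^{2n}$, and identify $c\in\mathbb F$ with $(c,0)$. Regard the outputs as elements of $\mathbb F$ and $\mathcal U$ as a coordinate subspace of $\mathbb F$. Fix also a set of *tickets* inside $\mathbb G$, to be specified in V-D.

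The *keys* $\kappa_0,\kappa_1,\dots$ are independent, uniformly random affine bijections of $\mathbb F$. Round $t$ uses $\kappa_t$, $\kappa_{t+1}$ and the following fresh variables:

- a uniform pair $(x^*,u^*)\in\mathcal X\times\mathcal U$;
- the next state and output $(x',y)$ of one machine step from $(x^*,u^*)$;
- a uniform ticket $z$;
- independent *masks* $\lambda_1,\lambda_2$, uniform on $\mathbb G\setminus\{0\}$, and $\omega_1,\omega_2,\omega_3$, uniform on $\mathbb G$.

None of these depends on the agent. A *query* is a pair $q=(c,u)\in\mathbb F\times\mathcal U$. Put

$$d=q-(\kappa_t(x^*),u^*),\qquad d'=c-\kappa_t(\mathtt{win}).$$

The *answer* is the following element of $\mathbb G^6$:

$$f(q)=\Big(\lambda_1d,\ \ \lambda_1\omega_1d,\ \ \omega_1+\kappa_{t+1}(\kappa_t^{-1}(c)),\ \ (\kappa_{t+1}(x'),y)+\omega_2d,\ \ \lambda_2d',\ \ z+\omega_3d'\Big). \tag{4}$$

For fixed values of the random variables, $f$ is an affine function of the bits of $q$ over the two-element field.

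Suppose the agent makes one query per round. Put $c_0=0$ and $X_0=\kappa_0^{-1}(0)$. We interpret the query $(c,u)$ in round $t$ as follows.

- It is a jump if $c\ne c_t$, and the resulting label is $\tilde X_t=\kappa_t^{-1}(c)$.
- The score is 1 if $d'=0$, and 0 otherwise.
- If $d=0$, the output is $y$ and $X_{t+1}=x'$. Otherwise the output is blank and $X_{t+1}=\tilde X_t$.
- The new ciphertext is $c_{t+1}=\kappa_{t+1}(X_{t+1})$.

The *record* of the round consists of the output, the score, $c_{t+1}$, and, if the score is 1, the ticket.

**Lemma 2:**

a) The answer determines the record. Conversely, given the past, the query and all variables of the round except the masks, the law of the answer is a fixed function of the record.

b) The labels, scores and outputs evolve as in the jump process. The pair $(c_{t+1},z)$ is uniform and independent of the agent's earlier view and of all labels, scores and outputs up to the end of round $t$.

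*Proof:* a) If $d\ne0$, the first four components of (4) have the law of

$$(\lambda_1,\ \lambda_1\omega_1,\ \omega_1+c_{t+1},\ \omega_2).$$

The first two determine $\omega_1$, and the third then gives $c_{t+1}$. If $d=0$, the four components have the law of $(0,0,\omega_1,(c_{t+1},y))$. Independently, the last two components equal $(0,z)$ if $d'=0$, and have the law of $(\lambda_2,\omega_3)$ otherwise.

b) We claim that, given the view before round $t$ and all labels up to $X_t$, the key $\kappa_t$ is uniform among those with $\kappa_t(X_t)=c_t$. This holds for $t=0$. Assume it for $t$.

If $c=c_t$, then $\tilde X_t=X_t$. Exactly one affine bijection sends a given pair of distinct points to another given pair of distinct points. So if $c\ne c_t$, then $\tilde X_t$ is uniform on $\mathbb F\setminus\{X_t\}$.

Next, $d'=0$ exactly when $\tilde X_t=\mathtt{win}$, and $d=0$ exactly when $(x^*,u^*)=(\tilde X_t,u)$. The latter event has probability $\beta$ if $\tilde X_t\in\mathcal X$, and is impossible otherwise. When it occurs, $(x',y)$ is a machine step from $(\tilde X_t,u)$.

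None of this involves $\kappa_{t+1}$ or $z$, which gives the independence statement. By a), the key $\kappa_{t+1}$ affects the law of the answer only through $c_{t+1}$. This proves the claim for $t+1$. ■

### C. Answering One Query with the Arms

Let $\ell=12n$ be the number of bits in an answer, and $n'\le2n$ the number of bits in a query. Write

$$f(q)=\mathbf f_0+\sum_{i=1}^{n'}q_i\mathbf f_i,\qquad\mathbf f_i\in\{0,1\}^\ell .$$

To *broadcast* a vector, we use $\ell$ slots in which all arms pay its successive bits. The *query phase* performs the following steps for $i=1,\dots,n'$.

1. Take two fresh $\ell\times\ell$ arrays $\boldsymbol\xi^0,\boldsymbol\xi^1$ of independent fair bits, and use one slot for each cell. Arm 0 pays the entry of $\boldsymbol\xi^0$, and every other arm pays the entry of $\boldsymbol\xi^1$.
2. Let $\mathbf p_i^0$ be the vector of row parities of $\boldsymbol\xi^0$, and $\mathbf p_i^1$ the vector of column parities of $\boldsymbol\xi^1$. Broadcast $\mathbf e_i=\mathbf f_i+\mathbf p_i^0+\mathbf p_i^1$.

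The phase ends by broadcasting $\mathbf e_0=\mathbf f_0+\sum_i\mathbf p_i^0$. Its length is $Q=n'(\ell^2+\ell)+\ell=O(n^3)$.

**Lemma 3:** An agent can learn $f(q)$ for any $q$ of its choice. Conversely, the view of any agent can be generated exactly from one query to $f$. Every agent has expected reward $Q/2$ in the phase.

*Proof:* For every $q$ we have

$$\mathbf e_0=f(q)+\sum_{i=1}^{n'}\big(\mathbf p_i^{q_i}+q_i\mathbf e_i\big). \tag{5}$$

Pulling arm $q_i$ throughout the $i$-th array reveals $\mathbf p_i^{q_i}$. Then (5) gives $f(q)$.

Now consider an arbitrary adaptive agent. Define $q_i=0$ if it pulled arm 0 along a whole row of the $i$-th array, and $q_i=1$ otherwise. If $q_i=0$, every column of $\boldsymbol\xi^1$ has an unseen entry. If $q_i=1$, every row of $\boldsymbol\xi^0$ has an unseen entry. Given the view, the unseen entries are independent fair bits.

Hence $\mathbf p_i^{1-q_i}$ is uniform given the view, $f$, $\mathbf p_i^{q_i}$ and all earlier arrays. The same is therefore true of $\mathbf e_i$. It follows that the view before the last broadcast, together with $q$ and all the $\mathbf p_i^{q_i}$, can be generated without $f$. By (5), one query then completes the view.

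Finally, an array slot pays a fresh fair bit on every arm. A broadcast slot pays a bit that does not depend on the actions and is marginally uniform. ■

### D. Paying for Tickets

The rewards of the query phase are the same for all agents, so they dilute the advantage of a ticket. We need a much longer phase in which only a ticket holder knows the paying arm. A ticket has only $O(n)$ bits, and every payment reveals an arm. We therefore renew the secret through the *times* of the payments.

Let $w$ be the least positive multiple of 4 with $Qe^{-w/8}\le\delta^2$, and let $I=\lceil Q/(\delta w)\rceil$. Then $w=O(\log n)$ and $Ie^{-w/8}\le\delta$. The tickets are the elements of $\mathbb Z_K^w$. They can be encoded in $\mathbb G$ once $n$ exceeds a constant, and this is the constant used in V-A.

Choose matrices $\boldsymbol\Lambda_1,\dots,\boldsymbol\Lambda_w\in\mathbb Z_K^{12\times w}$ such that the rows of any $w/4$ of them generate $\mathbb Z_K^w$. To see that this is possible, note that $3w$ rows fail to generate only if, modulo some prime $p$ dividing $K$, they all annihilate a common nonzero vector. For random matrices, a union bound shows that the probability of any failure is at most

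$$\sum_{p}2^wp^wp^{-3w}\le\sum_pp^{-w}<1 .$$

Exhaustive search finds suitable matrices in time $2^{O(w^2)}=m^{O(1)}$.

The *payment phase* consists of $I$ stages. Each stage has a secret $\mathbf z\in\mathbb Z_K^w$, and the first secret is the ticket. A stage has $w$ packets, each of which has $K^{12}$ slots indexed by $\mathbb Z_K^{12}$. In packet $i$, a fresh uniform slot $\boldsymbol\zeta_i$ is drawn. Arm $\mathbf z(i)$ pays 1 in that slot, and all other rewards in the packet are 0. The secret of the next stage is $\sum_i\boldsymbol\zeta_i\boldsymbol\Lambda_i$.

Let $W_1$ be the optimal expected reward in this phase when the ticket is known. Let $W_0$ be the optimum when the ticket is uniform and unknown. Both are rational and can be computed by enumerating policies.

**Lemma 4:** We have $W_1=Iw\ge Q/\delta$ and $W_1/K\le W_0\le(1/K+\delta)W_1$. Every fixed arm earns $W_1/K$ in expectation.

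*Proof:* A ticket holder collects all payments of the first stage. It thereby sees every $\boldsymbol\zeta_i$ and learns the next secret, so it collects all $Iw$ payments. Each secret is marginally uniform, which gives the reward of a fixed arm and the lower bound on $W_0$.

For the upper bound, take a deterministic agent and a stage whose secret is uniform given the view. The pairs $(\mathbf z(i),\boldsymbol\zeta_i)$ are then independent and uniform. In packet $i$, let $a(\boldsymbol\zeta)$ be the arm pulled in slot $\boldsymbol\zeta$ if the packet has shown only zeros so far. The payment is collected exactly when $a(\boldsymbol\zeta_i)=\mathbf z(i)$. This has probability $1/K$ for every value of $\boldsymbol\zeta_i$.

The number of collected payments is therefore binomial with parameters $w$ and $1/K$. Moreover, the likelihood of the view is a product over packets, and a missed packet shows only zeros. So, given the view, the slots $\boldsymbol\zeta_i$ of the missed packets remain independent and uniform.

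If at least $w/4$ packets are missed, the next secret is again uniform given the view. By Hoeffding's inequality, this fails with probability at most $e^{-w/8}$. A union bound over the stages gives $W_0\le W_1/K+Ie^{-w/8}W_1$. ■

### E. The Hidden Chain

The *active part* of a round consists of a marker slot, the query phase, the payment phase and a second marker slot. In a marker slot all arms pay 1. The active part has length

$$b=2+Q+K^{12}W_1=O(n^3).$$

After it, the chain enters a *waiting state*, which stores only $\kappa_{t+1}$ and pays 0. At each step it leaves this state with probability $1/(2b)$ and begins the next round. A round thus has mean length $3b$.

During the active part, the hidden state stores:

- the position in the round and the variables of V-B;
- the two current array entries and the running parities of V-C;
- the current secret, the current payment slot and the partial sum for the next secret of V-D.

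Array entries and payment slots are drawn when they are needed. The state has $O(n)$ bits, evolves as a Markov chain without reference to the actions, and determines the reward of every arm. Let $\mathcal H$ be the set of states reachable from the waiting states. Then $N\le|\mathcal H|\le2^{O(n)}$, and the transition and reward tables can be written down in time $m^{O(1)}$.

**Lemma 5:** The chain is irreducible and aperiodic, with mixing time at most $48b$.

*Proof:* Every state leads to every waiting state, and waiting states have self-loops. This gives the first claim.

From any state, the chain is waiting at time $b$ with probability at least $(1-\frac1{2b})^b\ge1/2$. It then leaves within $b$ steps with probability at least $1-e^{-1/2}\ge1/3$. After completing that round, it waits until time $3b$ with probability at least $1/2$.

These events are independent of the new key. Hence $p_{\rm H}^{3b}(\cdot|h)\ge\nu/12$, where $\nu$ is uniform on the waiting states. Since $(11/12)^{16}<1/4$, Proposition 1 completes the proof. ■

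This proves part a) of the theorem.

### F. The Value of the Bandit

Call the sequence of starting times of the rounds the *schedule*. In the stationary chain, the schedule is independent of the keys and of the other variables of the rounds. The expected number of rounds that start in the first $T$ slots is $T/(3b)$.

Every bandit policy can be run inside the jump process by the following *simulator*.

1. It draws the schedule. If a round is in progress at time 0, it pulls arm 0 in the earlier slots of that round and hides them from the policy.
2. In each round, it extracts a query by Lemma 3, and makes the corresponding move in the jump process.
3. It draws $c_{t+1}$ and $z$ uniformly, generates the answer from the record, and completes the query phase.
4. It generates the payment phase from $z$.

By Lemmas 2 and 3, the simulator reproduces the joint law of the actions and rewards exactly. It does not use the transition probabilities or the rewards of $P$.

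In a round with score 0, the ticket is uniform given the view at the start of the payment phase, so that phase yields at most $W_0$ on average. In a round with score 1 it yields at most $W_1$. Put

$$F=2+Q/2+W_0+(W_1-W_0)\rho .$$

Condition on the schedule, and count the incomplete first and last rounds in full. Lemma 1 gives

$$J_T^*\le\Big(\frac T{3b}+1\Big)F+3BW_1. \tag{6}$$

For the converse, let the agent wait for a reward 1 that follows $b$ consecutive zeros. Because of the two markers, this happens exactly at the start of a round that follows $b$ observed waiting slots. That time depends only on the schedule. Each waiting period is long enough with probability at least $1/2$, so $O(1)$ rounds are lost on average.

From then on, the agent follows the schedule by counting slots and watching for markers. It discards its earlier observations and plays the policy of Lemma 1. To do so, it obtains each record by Lemmas 2 and 3, submits $c_t$ to avoid a jump, and submits any other value to jump. It plays each payment phase optimally. This policy satisfies

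$$J_T(\mu)\ge\Big(\frac T{3b}-O(1)\Big)F-W_1\Big(\frac N\beta+2B\Big). \tag{7}$$

Together, (6) and (7) prove part d) and show that $g^*=F/(3b)$. Since $W_1>W_0$ and $\rho$ is an increasing affine function of $v(P)$, part b) follows.

For part c), Lemmas 3 and 4 show that every arm has the same mean, so that

$$g_{\rm TD}=\frac{2+Q/2+W_1/K}{3b}. \tag{8}$$

Our choice of parameters gives

$$\frac{2+Q/2}{W_1}\le\delta,\qquad0\le\frac{W_0}{W_1}-\frac1K\le\delta,\qquad|\rho-v(P)|\le\delta,\qquad1\le\frac{3b\Gamma}{W_1}\le1+\delta .$$

Substituting these bounds into (8) and into $g^*=F/(3b)$ gives both estimates in part c), with error at most $4\delta=\varepsilon$. This proves Theorem 1. ■

## VI. Proofs of Theorems 2 and 3

We apply Theorem 1 with a rational accuracy $\eta>0$ that is small in terms of $K$ and $\varepsilon$. Part c) gives $|g_{\rm TD}/\Gamma-1/K|\le\eta$, together with

$$v(P)\le\eta\ \Rightarrow\ g^*\le(1/K+2\eta)\Gamma,\qquad v(P)\ge1-\eta\ \Rightarrow\ g^*\ge(1-2\eta)\Gamma. \tag{9}$$

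For small $\eta$, the first conclusion implies $g^*\le(1+\varepsilon)g_{\rm TD}$, and the second implies $g^*\ge(K-\varepsilon)g_{\rm TD}$.

### A. Proof of Theorem 2

a) It suffices to show that distinguishing $v(P)\le\eta$ from $v(P)\ge1-\eta$ is PSPACE-hard. This is essentially known [7], [8]. We include the argument because our notion of size contains $1/(1-\gamma)$.

By [21], every language in PSPACE has a polynomial-time public-coin interactive proof with perfect completeness and soundness error at most $1/2$. By the Cook–Levin construction, we may take the final test of the verifier to be a conjunction of $C$ clauses, with auxiliary bits that the prover sends last.

In one *pass*, the POMDP secretly draws a uniform clause and then runs through the bits in order. The agent supplies the prover's bits and observes only the coins. The state stores the position, the clause, and whether the clause has been satisfied.

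For a member of the language, the agent can satisfy the clause with certainty. For a nonmember, some clause is violated with probability at least $1/2$. The assignment is independent of the secret clause, so the pass fails with conditional probability at least $1/(2C)$.

Run $\lceil2C/\eta\rceil$ passes with fresh clauses, and let $h$ be the total number of steps. Then enter an absorbing state, with reward 1 if all passes succeeded. All other rewards are 0. With $\gamma=1-\eta/h$, the POMDP has polynomial size. Its value is at least $\gamma^h\ge1-\eta$ for members, and at most $e^{-1/\eta}\le\eta$ for nonmembers.

b) For the same instances, Theorem 1d) gives a polynomial $T$ with $J_T^*\ge T(g^*-\eta\Gamma)$. By (1) and (9), the expected reward of the controller per slot is at least $(1/K+\varepsilon)(1-3\eta)\Gamma$ for members, and at most $(1/K+2\eta)\Gamma$ for nonmembers. For small $\eta$, these differ by a positive constant. A constant number of simulated runs then decides membership with bounded error.

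c) Given a probabilistic finite automaton with rational probabilities and a rational $\lambda\in(0,1)$, it is undecidable whether some word is accepted with probability greater than $\lambda$, see [9].

Build a POMDP with constant output and $\gamma=1/2$, in which the agent feeds letters to the automaton and may stop. The reward is $\lambda$ up to and including the stopping step. Afterwards it is permanently 1 if the automaton accepted, and 0 otherwise.

Stopping after a word of length $i$ with acceptance probability $p$ has value $\lambda+\gamma^{i+1}(p-\lambda)$. Never stopping has value $\lambda$. Thus a suitable word exists exactly when $v(P)>\lambda$, that is, when $g^*>a_0+a_1\lambda$. ■

### B. Proof of Theorem 3

Let $|\mathcal U|$ be the least power of two that is at least $1/\eta$, and let $\gamma=1-\eta/(j+2)$. For each $\theta\in\mathcal U^j$, define $P_\theta$ as follows.

- From $s_0$ it moves to $(1,\sigma)$, with $\sigma$ uniform on $\mathcal U$, and outputs $\sigma$. All later outputs are constant.
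- From $(i,\sigma)$ with $i\le j$, the control $\theta_i$ leads to $(i+1,\sigma)$. Any other control leads to $(i+1,\sigma')$, with a fresh uniform $\sigma'$.
- From $(j+1,\sigma)$ it enters an absorbing state, with reward 1 if the control equals $\sigma$. All other rewards are 0.

Let $P_\emptyset$ be the variant in which every control at every level $i\le j$ redraws $\sigma$. Then $v(P_\theta)\ge1-\eta$ and $v(P_\emptyset)\le\eta$. Our family consists of the bandits built from the $P_\theta$. These and the bandit built from $P_\emptyset$ have the same simulator and, by (8), the same $g_{\rm TD}$.

Say that a transcript of the jump process *contains* $\theta$ if $\theta$ occurs as a consecutive block in the list of controls used in the non-blank rounds. We claim that a transcript that does not contain $\theta$ has the same probability under $P_\theta$ and $P_\emptyset$.

Apart from factors due to the policy, this probability is the total mass of the unnormalized conditional distribution of the label. That distribution is a vector in $\mathbb R^{\mathbb F}$, and each round updates it linearly. Write

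$$\mathbb R^{\mathbb F}=\mathcal V_0\oplus\mathcal V_1\oplus\dots\oplus\mathcal V_{j+1},$$

where $\mathcal V_0$ consists of the vectors that are constant on each level $\{i\}\times\mathcal U$, and $\mathcal V_i$ consists of the zero-sum vectors supported on level $i$. Jumps, scores and blanks preserve each summand and act identically in both models. A machine step with a given control and output acts as follows.

- It maps $\mathcal V_0$ into $\mathcal V_0\oplus\mathcal V_1$, and $\mathcal V_{j+1}$ into $\mathcal V_0$, identically in both models.
- For $1\le i\le j$, it maps $\mathcal V_i$ into $\mathcal V_{i+1}$. This map is zero under $P_\emptyset$, and is zero under $P_\theta$ unless the control is $\theta_i$.

The initial vector lies in $\mathcal V_0$. If the transcript does not contain $\theta$, the component in $\mathcal V_{j+1}$ stays zero in both models. The components in $\mathcal V_0$ then agree, and they carry all the mass. This proves the claim.

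Now run any bandit policy $\mu$ through the simulator. The first $T$ slots meet at most $T$ rounds, and a transcript of $T$ rounds contains at most $T$ values of $\theta$. By the claim, the total variation distance between the two models is at most the probability, under $P_\emptyset$, that the transcript contains $\theta$. Its average over $\theta$ is at most $T2^{-j}$.

The total reward lies in $[0,T]$. Under $P_\emptyset$, its mean is at most $(1+\varepsilon)Tg_{\rm TD}$, by (1) and (9). Adding $T\cdot T2^{-j}$ gives the stated bound. ■

## VII. Conclusion

An independent hidden chain leaves TD learning intact, but it makes optimal control as hard as in a general POMDP. This remains so with two actions, binary rewards and polylogarithmic mixing time. Averaging out the hidden state can lose a factor equal to the number of actions. No polynomial-time controller improves on that factor unless BPP = PSPACE, and no learner improves on it with polynomially many samples.

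These are worst-case statements. Our instances have sparse transitions and rewards that are deterministic given the hidden state, so they leave room for positive results under conditions such as those in [3] and [6]. We do not know whether the polynomial-time simulation survives constant reward noise, or whether its mixing time can be reduced to $O(\log m)$.
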